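# The Cost of Post-Treatment Covariates in Adjustment under Confounding and Selection Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized adjustment (Correa and Bareinboim 2017) recovers a causal effect from a selected sample and an unbiased distribution of covariates. Unlike backdoor adjustment, it can be forced to use covariates that the treatment affects. We determine the worst-case cost of using $m$ such covariates. Suppose that every do-calculus equality that the diagram licenses among the measured variables holds up to $\varepsilon$ in average total variation. At fixed overlap, the bias of adjustment is then $O((m+1)\varepsilon)$. For every even $m\ge2$ we construct a diagram in which *every* method using the same data has worst-case error $\Omega(\min\{1,m\varepsilon\})$. The example has binary treatment and outcome, constant overlap, and finite covariate domains that may depend on $m$. In the same diagram, recovering the effect takes at least $m/2$ applications of do-calculus to measured variables, even if all ancestral relations are granted for free. On those terms, $\lfloor m/2\rfloor+3$ applications always suffice for a single treatment. For a single treatment, both costs become independent of $m$ if the external data also record the treatment.

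## Introduction

How far can an estimated effect be trusted when the causal diagram is only nearly right? How many of the diagram's claims must an analyst defend in order to use the estimate? For backdoor adjustment the answers are reassuring. The formula follows from two applications of do-calculus (Pearl 1995), however many covariates there are. Given overlap, it is nearly correct whenever those two equalities nearly hold.

Selection bias changes which covariates are needed. Consider a drug $X$, an outcome $Y$, and a registry that includes patients ($S=1$) according to their treatment and follow-up records. Some records reflect reactions to the drug, others reflect an unmeasured frailty that also affects $Y$, and each record influences the later ones. To separate $Y$ from $S$, the analyst may have to adjust for all the records, although they are descendants of $X$.

Correa and Bareinboim (2017), extending (Bareinboim, Tian, and Pearl 2014), gave complete graphical criteria for such adjustments, with and without external data. These were later unified in (Correa, Tian, and Bareinboim 2018). Each criterion has a fixed number of conditions, and the one for external data reduces to a forbidden set and a single d-separation. One might therefore expect guarantees as good as those of the backdoor criterion. We show that such guarantees are impossible, by solving the following problems:

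1. **Error under approximate assumptions.** If all licensed equalities hold up to $\varepsilon$, how accurately can the effect be recovered? With $m$ post-treatment covariates and a fixed overlap bound of at most $1/6$, the worst-case error has order $\min\{1,m\varepsilon\}$ for even $m\geq 2$, and adjustment attains it (Theorems 1 and 2). For instance, every equality can hold to within $2/m$ while adjustment reports a risk difference of $0.05$ for a drug that does nothing.
2. **Length of derivations.** How many rule applications over the measured variables does recovery take? For one treatment and even $m$, with ancestral relations free, the worst case lies between $m/2$ and $m/2+3$ (Theorem 3). The construction also refutes a lemma in the original soundness proof without external data, and we replace that proof (Theorem 4).
3. **Additional external data.** What removes the dependence on $m$? For one treatment, it is enough to measure the treatment jointly with the covariates in the population (Theorem 5).

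The closest work on the first problem is (Choo et al. 2024), which gives matching bounds for the change in an adjustment formula caused by *one* approximate independence. Schulman and Srivastava (2016) study the condition number of identification under perturbations of the input distribution. On the second problem, do-calculus is complete for ordinary identification (Shpitser and Pearl 2006; Huang and Valtorta 2006), though not for general collections of input distributions (Kivva, Novik, and Kiyavash 2026), and derivations can be found by search (Tikka, Hyttinen, and Karvanen 2021). For adjustment, we know of no earlier lower bound of either kind that grows with $m$.

Our basic upper bound adds covariates one at a time, an idea taken from (Pearl and Paz 2010; Perković et al. 2018). The main contribution is the lower bound. Errors that accumulate along one derivation say nothing about other derivations, which may use any of exponentially many equalities, including those about interventions on covariates. We construct models that control all of these equalities at once.

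## Preliminaries

A diagram $G$ is an acyclic graph on the measured variables $\mathbf V$ and a childless selection indicator $S$. Bidirected edges represent latent common causes. We write $G-\mathbf W$ for $G$ with the nodes $\mathbf W$ deleted, and count each node among its own ancestors.

A *model* is an acyclic structural causal model in which $\mathbf V$ is finite-valued and $P(\mathbf v,s)>0$. We abbreviate $P(\cdot\mid do(\mathbf w))$ to $P_{\mathbf w}$. Every model satisfies $P_{\mathbf w}(\mathbf h)\ge P(\mathbf w,\mathbf h)$. A model is *compatible* with $G$ if its diagram is a subgraph of $G$. It *respects the ancestry* of $G$ if each variable is a function of its other ancestors in $G$ and of exogenous variables, which may be shared arbitrarily.

We use the walk form of d-separation. A walk is *open* given $\mathbf E$ if its colliders lie in $\mathbf E$ and its other interior nodes do not. By following the arrows along a walk, every non-collider is an ancestor of a collider or of an endpoint. We state do-calculus with intervention nodes: $I_{\mathbf C}$ consists of one new parent for each member of $\mathbf C$.

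**Definition 1** (Rule Instance)**.** Let $\mathbf O,\mathbf C,\mathbf D,\mathbf W$ be disjoint sets of nodes, with $S$ never intervened on. An *instance* is one of the following equalities, asserted for all values. It is *licensed* by $G$ if the separation beside it holds in $G-\mathbf W$.

$$
\begin{aligned}
&\text{R1:}& P_{\mathbf w}(\mathbf o\mid \mathbf c,\mathbf d)&=P_{\mathbf w}(\mathbf o\mid \mathbf d) && (\mathbf O\perp \mathbf C\mid \mathbf D)\\
&\text{R2:}& P_{\mathbf w}(\mathbf o\mid \mathbf c,\mathbf d)&=P_{\mathbf w,\mathbf c}(\mathbf o\mid \mathbf d) && (\mathbf O\perp I_{\mathbf C}\mid \mathbf C,\mathbf D)\\
&\text{R3:}& P_{\mathbf w}(\mathbf o\mid \mathbf d)&=P_{\mathbf w,\mathbf c}(\mathbf o\mid \mathbf d) && (\mathbf O\perp I_{\mathbf C}\mid \mathbf D)
\end{aligned}
$$

**Definition 2** (Defect)**.** Take the total variation distance between the two sides of an instance, and average it under $P_{\mathbf w}$ over the variables conditioned on at the left. The *defect* is the maximum of this average over $\mathbf w$, and for R3 also over $\mathbf c$. A model is *$\varepsilon$-compatible* with $G$ if every licensed instance has defect at most $\varepsilon$.

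A *proper causal path* is a directed path from $\mathbf X$ to $\mathbf Y$ that meets $\mathbf X$ only at its start.

**Definition 3** (Admissible Set)**.** A set $\mathbf Z$ disjoint from $\mathbf X\cup\mathbf Y$ is *admissible* if:

(a) no member of $\mathbf Z$ is a descendant in $G-\mathbf X$ of a node outside $\mathbf X$ on a proper causal path;

(b) $\mathbf Z$ separates $\mathbf X$ from $\mathbf Y$ once the first edge of each proper causal path is removed;

(c) $\mathbf Y\perp S\mid\mathbf X,\mathbf Z$ in $G$.

This is the Type 2 criterion of (Correa and Bareinboim 2017), with (b) in the form given by (van der Zander, Liśkiewicz, and Textor 2014). Given (a), that form follows from the blocking of non-causal paths. In compatible models, an admissible set gives

$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z,S{=}1)\,P(\mathbf z).\tag{1}$$

Throughout, $m$ is the number of descendants of $\mathbf X$ in $\mathbf Z$, and $\mathbf N$ is the rest of $\mathbf Z$. A model has *overlap* $\eta$ if $P(\mathbf x,S{=}1\mid\mathbf z)\ge\eta$ for all $\mathbf x,\mathbf z$.

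## Adjustment with Approximate Assumptions

We first derive (1) in a way that keeps track of errors.

**Lemma 1** (Open Walks)**.** *Let $\mathbf Z$ satisfy (a) and (b). Every walk from $\mathbf X$ to $\mathbf Y$ that is open given $\mathbf Z$ and meets $\mathbf X$ only at its start is directed. No descendant of $\mathbf X$ in $\mathbf Z$ is an ancestor of $\mathbf Y$ in $G-\mathbf X$.*

*Proof.* By (b), such a walk begins with the first edge of a proper causal path. If it is not directed, its first collider lies in $\mathbf Z$ and violates (a). A node violating the second claim would lie on a proper causal path, again violating (a). □

**Lemma 2** (One Covariate at a Time)**.** *Let $\mathbf Z$ satisfy (a) and (b). Let $\mathbf H_0\subseteq\mathbf Z$ contain every member of $\mathbf Z$ that is an ancestor of $\mathbf H_0$ in $G$ or of $\mathbf Y$ in $G-\mathbf X$. List the other members $Z_1,Z_2,\dots$ in topological order, and put $\mathbf H_k=\mathbf H_0\cup\{Z_1,\dots,Z_k\}$. Then $G$ licenses*

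$$P(\mathbf y\mid\mathbf x,\mathbf z)=P_{\mathbf x}(\mathbf y\mid\mathbf z)\tag{2}$$

*and, for each $k\ge1$, at least one of*

$$P_{\mathbf x}(\mathbf y\mid\mathbf h_k)=P_{\mathbf x}(\mathbf y\mid\mathbf h_{k-1}),\tag{3}$$

$$P(z_k\mid\mathbf h_{k-1})=P_{\mathbf x}(z_k\mid\mathbf h_{k-1}).\tag{4}$$

*Proof.* On a walk from $I_{\mathbf X}$ to $\mathbf Y$ open given $\mathbf X\cup\mathbf Z$, the last visit to $\mathbf X$ is a collider. The rest of the walk contradicts Lemma 1, so (2) is licensed.

If neither (3) nor (4) is licensed, there are two walks open given $\mathbf H_{k-1}$: one from $I_{\mathbf X}$ to $Z_k$, and one from $Z_k$ to $\mathbf Y$ in $G-\mathbf X$. Truncate them so that each visits $Z_k$ once. Both have an arrowhead at $Z_k$, since $Z_k$ is an ancestor neither of $\mathbf H_{k-1}$ nor, in $G-\mathbf X$, of $\mathbf Y$. Their non-colliders are ancestors of $\mathbf H_k$ or, in $G-\mathbf X$, of $\mathbf Y$, so none is a $Z_j$ with $j>k$. Their concatenation is therefore open given $\mathbf Z$. Its part after the last visit to $\mathbf X$ contains the collider $Z_k$, contradicting Lemma 1. □

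**Theorem 1** (Upper Bound on the Bias)**.** *For an admissible $\mathbf Z$, formula (1) follows from at most $m+3$ licensed instances. In a model with overlap $\eta$ where these have defect at most $\varepsilon$, the two sides of (1) are within total variation $(m+3)\varepsilon/\eta$.*

*Proof.* By Lemma 1 we may take $\mathbf H_0=\mathbf N$ in Lemma 2. Put
$$F_k=\sum_{\mathbf h_k}P_{\mathbf x}(\cdot\mid\mathbf h_k)P(\mathbf h_k).$$
Removing $S$ by (c) and then applying (2) turns the right side of (1) into $F_m$. Each step costs at most $\varepsilon/\eta$, because $\eta P(\mathbf z)\le P(\mathbf x,\mathbf z,S{=}1)\le P(\mathbf x,\mathbf z)$.

If (3) is licensed, $F_k$ is within $\varepsilon/\eta$ of $F_{k-1}$, because $\eta P(\mathbf h_k)\le P(\mathbf x,\mathbf h_k)\le P_{\mathbf x}(\mathbf h_k)$. If (4) is licensed, they are within $\varepsilon$, because
$$F_k-F_{k-1}=\sum_{\mathbf h_k}P_{\mathbf x}(\cdot\mid\mathbf h_k)\,P(\mathbf h_{k-1})\big[P(z_k\mid\mathbf h_{k-1})-P_{\mathbf x}(z_k\mid\mathbf h_{k-1})\big].$$
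Finally, the licensed instance $P(\mathbf n)=P_{\mathbf x}(\mathbf n)$ puts $F_0$ within $\varepsilon$ of the causal effect. □

## A Lower Bound with External Data

We now formalize the registry example, with $m=2r$ records.

**Definition 4** (Alternating Diagram)**.** The diagram $G_r$ has nodes $X,Y,S$ and covariates $\mathbf Z=(A_1,B_1,\dots,A_r,B_r)$, in that order. Its edges are:

- $X\to Y$, and $X\to A_j$ for all $j$;
- an arrow from each covariate to every later covariate;
- arrows into $S$ from $X$ and from every covariate;
- all bidirected edges within the *treatment side* $\{X,A_1,\dots,A_r\}$, and all within the *outcome side* $\{Y,B_1,\dots,B_r\}$.

The set $\mathbf Z$ is admissible. Indeed, $Y$ has no children and all parents of each $B_j$ lie in $\mathbf Z$. An open walk from $Y$ to $X$ or $S$ can therefore leave the outcome side only along $X\to Y$, which is removed in (b) and blocked at $X$ in (c).

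No other set is admissible. Omitting $B_r$ opens $Y\leftrightarrow B_r\to S$. Keeping $B_r$ and omitting another covariate $Z$ opens $Y\leftrightarrow B_r\leftarrow Z\to S$.

The covariates resemble the transcript of a conversation between the two sides, and the factorization we exploit is the rectangle property of communication protocols (Kushilevitz and Nisan 1997). In our models, the treatment leaks into one variable $B_\tau$, which the diagram forbids. The next $A$-variable then conceals the leak: its net contribution becomes a factor that involves covariates alone. Such a factor cancels whenever those covariates are conditioned on, and this will limit each instance to detecting a leak in one round.

**The models $M(J,\gamma)$.** Fix a nonempty $J\subseteq\{1,\dots,r\}$ and $0<\gamma\le1/2$. Let $X,S\in\{0,1\}$ and a latent $U\in\{\pm1\}$ be independent and uniform, and set $Y=U$. Thus $X$ has no effect on $Y$.

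Each $A_j$ carries a flag $f_j\in\{0,1\}$ and a sign $a_j\in\{\pm1\}$. Each $B_j$ carries a sign $b_j$. Let $\tau$ be the least $j\in J$ with $f_j=1$, or $\max J$ if there is none. Unless set by intervention, $f_j$ is drawn independently of the past. It equals 1 with probability $1/|\{i\in J:i\ge j\}|$ if $j\in J\setminus\{\max J\}$, and with probability $1/2$ otherwise. Without intervention, $\tau$ is uniform on $J$.

Under an intervention on $\mathbf W$, let $\sigma$ be the least $j>\tau$ with $A_j\notin\mathbf W$, if one exists. Let $\kappa=\gamma$ if $\mathbf W$ contains none of $A_1,B_1,\dots,A_\tau,B_\tau$, and $\kappa=0$ otherwise. Given $x$, $u$, the earlier covariates and the current flag, each sign not set by intervention is fair, with two exceptions:

$$q(b_\tau)=\tfrac12\left(1+\tfrac45xub_\tau\right)\left(1+\tfrac\kappa2(1-x)b_\tau\right),\tag{5}$$

$$q(a_\sigma)=\frac{\left(1+\tfrac12(1-x)a_\sigma\right)\left(1+\kappa a_\sigma b_\tau\right)}{2\left(1+\tfrac\kappa2(1-x)b_\tau\right)}.\tag{6}$$

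Both kernels are positive and sum to one; for (5), use $x(1-x)=0$.

These kernels depend on which earlier variables were intervened on, so we must show that they come from a structural model. The next two lemmas are proved in the Appendix.

**Lemma 3** (Realization)**.** *After each covariate is extended by an independent uniform tag from a large enough finite set, the distributions above are exactly those of a model $M(J,\gamma)$ that respects the ancestry of $G_r$.*

**Lemma 4** (Critical Round)**.** *Every instance licensed by $G_r$ has a number $k\in\{0,\dots,r\}$, independent of $J$ and $\gamma$, such that its defect in $M(J,\gamma)$ is zero if $k\notin J$ and at most $2\gamma/|J|$ if $k\in J$. The same holds if the edges into $S$ are deleted from $G_r$.*

Selection also hides the leak from the available data.

**Lemma 5** (Indistinguishable Model)**.** *There is a model $M^*$ compatible with $G_r$ that has the same $P(\mathbf z)$ and $P(\mathbf v,S{=}1)$ as $M(J,\gamma)$. Both models have overlap $1/6$, and*
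$$P^*(Y{=}1\mid do(X{=}1))=\tfrac12+\tfrac\gamma{10},\qquad P^*(Y{=}1\mid do(X{=}0))=\tfrac12.$$

*Proof.* Without intervention, (5) and (6) give three facts about $M(J,\gamma)$:

- $P(y\mid x,\mathbf z)=\frac12(1+\frac45xyb_\tau)$.
- Given the earlier covariates, $b_\tau$ has mean $\gamma/4$ and every other $b_j$ is fair.
- The odds of $X=0$ given $\mathbf z$ are $1+a_{\tau+1}/2$ if $\tau<r$, and $1+\gamma b_r/2$ if $\tau=r$. Hence $P(x\mid\mathbf z)\in[1/3,2/3]$.

Put $\mu(u,b)=\frac14(1+\gamma b/4)(1+\frac45ub)$. In $M^*$, let $X$ be fair and draw a latent $U$ independently from the first marginal of $\mu$, so that $P^*(U{=}1)=\frac12+\frac\gamma{10}$. Let $Y=U$ when $X=1$, and let $Y$ be a fresh fair sign when $X=0$.

Draw each $A_j$ from its conditional distribution under $P$ given the earlier covariates. Draw $b_\tau$ from $\mu(b\mid u)$, and draw the other $b_j$ and the tags of the $B_j$ uniformly. Finally, set $P^*(S{=}1\mid x,\mathbf z)=P(x\mid\mathbf z)$.

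This model is positive and compatible with $G_r$, and it has the stated effects. The first two facts give $P^*(\mathbf z)=P(\mathbf z)$ and $P^*(y\mid x,\mathbf z)=P(y\mid x,\mathbf z)$. Since $X$ is independent of $\mathbf Z$ in $M^*$,
$$P^*(x,y,\mathbf z,S{=}1)=\tfrac12P(\mathbf z)P(y\mid x,\mathbf z)P(x\mid\mathbf z)=P(x,y,\mathbf z,S{=}1).$$
In both models, the probability of $(x,S{=}1)$ given $\mathbf z$ is $P(x\mid\mathbf z)/2\ge1/6$. □

**Theorem 2** (Lower Bound for All Methods)**.** *Let $m=2r\ge2$ and $\varepsilon>0$, and put $\Delta=\frac1{20}\min\{1,m\varepsilon/2\}$. For suitable finite covariate domains, consider the models with overlap $1/6$ that are $\varepsilon$-compatible with $G_r$.*

*(i) In one of them, $X$ has no effect on $Y$, yet adjustment for the unique admissible set gives risk difference $\Delta$.*

*(ii) Every function of $P(\mathbf v\mid S{=}1)$, $P(\mathbf z)$ and $P(S{=}1)$ misses $P(Y{=}1\mid do(X{=}1))$ by at least $\Delta/2$ in one of them.*

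*Proof.* Take $J=\{1,\dots,r\}$ and $\gamma=\frac12\min\{1,r\varepsilon\}$. By Lemma 4, every defect in $M(J,\gamma)$ is at most $2\gamma/r\le\varepsilon$. Adjustment is correct in the compatible model $M^*$, where the risk difference is $\gamma/10=\Delta$. The two models give the same data, which proves (i). Their values of $P(Y{=}1\mid do(X{=}1))$ differ by $\Delta$, which proves (ii). □

## The Length of Derivations

To make the next bound independent of any syntax for derivations, we charge only for rule instances. All reasoning that is valid in models with the right ancestry is free.

**Definition 5** (Sufficient Set of Instances)**.** A set $\Gamma$ of licensed instances *suffices* if any two models that respect the ancestry of $G$, satisfy $\Gamma$, and agree on $P(\mathbf v\mid S{=}1)$ and $P(\mathbf z)$ also agree on the causal effect.

Consider any do-calculus derivation over the measured variables that expresses the effect in terms of these data, for arbitrary finite domains. The instances it uses form a sufficient set, whether or not its final formula is an adjustment.

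**Theorem 3** (Number of Rule Applications)**.** *In $G_r$, every sufficient set has at least $r=m/2$ instances. In any diagram with a single treatment and an admissible $\mathbf Z$, some set of at most $\lfloor m/2\rfloor+3$ instances suffices.*

*Proof.* If $|\Gamma|<r$, some $k\in\{1,\dots,r\}$ is not the critical round of any member of $\Gamma$. By Lemma 4, $M(\{k\},1/2)$ satisfies $\Gamma$ exactly. So does its compatible counterpart $M^*$. Both respect the ancestry of $G_r$ and give the same data, but their effects differ by $1/20$. The upper bound is proved in the Appendix. □

The restriction to measured variables matters. Conditions (a) and (b) imply the counterfactual independence $\mathbf Y_{\mathbf x}\perp\mathbf X\mid\mathbf Z$ (Shpitser, VanderWeele, and Robins 2010, Theorem 4), which together with (c) yields (1). Thus two independence statements suffice for every $m$ when counterfactuals are allowed, while do-calculus can need $m/2$.

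## Generalized Adjustment without External Data

The Type 1 criterion of (Correa and Bareinboim 2017) consists of (a) and the following conditions:

(b′) $\mathbf Z\cup\{S\}$ blocks the non-causal paths from $\mathbf X$ to $\mathbf Y$;

(c′) $\mathbf Y\perp S$ in $G-\mathbf X$;

(d′) every treatment that is an ancestor of $S$ is separated from $\mathbf Y$ once the arrows out of $\mathbf X$ are removed.

Its formula is

$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z,S{=}1)\,P(\mathbf z\mid S{=}1).\tag{7}$$

The original proof derives (7) in a bounded number of steps, using a partition of $\mathbf Z$ into six blocks (Lemma 2 in the appendix of that report). That lemma is false. Let $G_r^0$ be $G_r$ without the edges into $S$, so that $\mathbf Z$ satisfies the Type 1 criterion. In $G_2^0$, the lemma's block $\mathbf Z^{\mathbf X}_{\mathbf d}$ is $\{B_1,A_2,B_2\}$. It is asserted to be separated from $X$, although $X\to A_2$. The criterion is nevertheless sound, but no bounded number of rule applications can establish this.

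**Theorem 4** (Type 1 Adjustment)**.** *Under the Type 1 criterion, (7) follows from at most $|\mathbf Z|+4$ licensed instances. In $G_r^0$, any set of licensed instances that implies (7) in all models respecting the ancestry has at least $r$ members. Theorem 2(i) also holds for (7), applied to all the covariates of $G_r^0$.*

*Proof.* In $M(J,\gamma)$, selection is independent of everything else, so (7) and (1) have the same right side. By Lemma 5, it is wrong by $\gamma/10$. Lemma 4 applies to $G_r^0$, so the choices of $J$ and $\gamma$ in Theorems 2 and 3 give both lower bounds. The upper bound is proved in the Appendix. □

These lower bounds concern formula (7) for the given set. Unlike in $G_r$, the empty set is also valid in $G_r^0$.

## Measuring the Treatment Externally

The two models of Lemma 5 agree on $P(\mathbf z)$ but not on $P(x,\mathbf z)$. Supplying the latter distribution removes the dependence on $m$.

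**Theorem 5** (External Data on the Treatment)**.** *Let $X$ be a single treatment and $\mathbf Z$ admissible. Three licensed instances imply*
$$P_x(\mathbf y)=\sum_{\mathbf z}P(\mathbf y\mid x,\mathbf z,S{=}1)\,\frac{P(x,\mathbf z)}{P(x\mid\mathbf n)}.$$
*In a model with overlap $\eta$ where they have defect at most $\varepsilon$, the two sides are within total variation $3\varepsilon/\eta^2$.*

*Proof.* The weights are at most $P(x,\mathbf z,S{=}1)/\eta^2$. Removing $S$ by (c) therefore costs at most $\varepsilon/\eta^2$ and leaves $\sum_{\mathbf n}P(\mathbf y\mid x,\mathbf n)P(\mathbf n)$.

As noted in (Shpitser, VanderWeele, and Robins 2010), $\mathbf N$ is a backdoor set. Indeed, with one treatment, no member of $\mathbf Z\setminus\mathbf N$ is an ancestor of $X$, $\mathbf N$ or $\mathbf Y$. A backdoor walk open given $\mathbf N$ would thus be open given $\mathbf Z$, contrary to Lemma 1. The instances $P(\mathbf y\mid x,\mathbf n)=P_x(\mathbf y\mid\mathbf n)$ and $P(\mathbf n)=P_x(\mathbf n)$ cost at most $\varepsilon/\eta$ and $\varepsilon$. □

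## Conclusions

Generalized adjustment cannot be given the dimension-free guarantees of backdoor adjustment. In the worst case, both the amplification of small violations and the number of do-calculus steps grow linearly with the number of post-treatment covariates. With external data on covariates alone, no other formula avoids either cost. For a single treatment, recording it in the external source removes both, even though it is unnecessary for identification when the diagram is exact.

Our lower bounds use dense diagrams and covariate domains that may grow with $m$. We have not determined the costs for sparse diagrams or binary covariates, or the optimal dependence on the overlap.

## Appendix

### Proof of Lemma 3

Number the covariates $Z_1,\dots,Z_{2r}$, and let $z_j$ denote a value without its tag. For each set $\mathbf W$ of earlier covariates, the construction prescribes a positive kernel $q_j(z_j\mid x,u,z_{<j};\mathbf W)$.

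Let $T_1,\dots,T_{2r}$ be independent exogenous variables, uniform on $\{1,\dots,\ell\}$. The mechanism of $Z_j$ outputs the tag $T_j$. It also computes the set $\mathbf R_j$ of earlier covariates $Z_i$ whose actual tag differs from $T_i$. It then uses fresh noise to draw $z_j$ from a kernel $q'_j(\cdot\mid x,u,z_{<j};\mathbf R_j)$, to be chosen below.

Under an intervention, $\mathbf R_j$ contains each earlier intervened covariate independently with probability $1-1/\ell$, whatever tags are imposed, and contains nothing else. The tags of the remaining covariates are uniform and independent of $X$, $U$ and all untagged values.

We choose $q'_j$ by induction on $j$. Fix $x,u,z_{<j}$. For each set $\mathbf W$ of earlier covariates, let $\pi_{\mathbf W}$ be the conditional law of $\mathbf R_j$ given these values, when $\mathbf W$ is set by intervention. We need
$$\sum_{\mathbf R}\pi_{\mathbf W}(\mathbf R)\,q'_j(\cdot\mid x,u,z_{<j};\mathbf R)=q_j(\cdot\mid x,u,z_{<j};\mathbf W)\quad\text{for all }\mathbf W.$$

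By induction, the probability of the conditioning event is positive and does not depend on $\ell$. Hence $\pi_{\mathbf W}(\mathbf W)\to1$ as $\ell\to\infty$, and the square stochastic matrix $(\pi_{\mathbf W}(\mathbf R))$ tends to the identity. For large $\ell$ the system has a unique solution. This solution tends to $q_j$, so it is eventually positive. It sums to one over $z_j$, because the inverse matrix fixes the all-ones vector.

There are finitely many systems, so one $\ell$ serves for all. Each covariate is a function of $X$, earlier covariates and exogenous variables, so the model respects the ancestry of $G_r$. □

### Proof of Lemma 4

**Step 1: removing $S$.** In the model, $S$ is an independent coin under every intervention, so deleting it from an instance leaves the defect unchanged. Since $S$ has no children, the separation survives the deletion. We therefore delete $S$ from both the instance and the diagram, which treats $G_r$ and $G_r^0$ together. If $\mathbf O$ or $\mathbf C$ is empty, now or after Step 2, the equality is trivial and we take $k=0$.

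**Step 2: the law on an ancestral set.** Let $\Lambda$ be the set of ancestors in $G_r-\mathbf W$ of $\mathbf O\cup\mathbf C\cup\mathbf D$ for R1 and R2, and of $\mathbf O\cup\mathbf D$ for R3. The covariates in $\Lambda$ are all those outside $\mathbf W$ up to some position.

Let $\mathbf W'$ be the set intervened on in either side of the equality, and put $\mathbf L=\Lambda\setminus\mathbf W'$. Multiply the kernels for this intervention, sum out the later covariates, and average over $U$ if $Y\notin\mathbf L$. The law of $\mathbf L$ is proportional to $\Phi_A\Phi_B\Psi$, where

$$\Phi_A=\left(1+\tfrac12(1-x)a_\sigma\right)^{[A_\sigma\in\mathbf L]}\prod_{A_j\in\mathbf L}P(f_j),\qquad
\Phi_B=\left(1+\tfrac45xyb_\tau\right)^{[B_\tau,Y\in\mathbf L]},$$

$$\Psi=\begin{cases}1+\kappa a_\sigma b_\tau&\text{if }B_\tau\in\mathbf L,\ A_\sigma\in\mathbf L,\\[2pt] 1+\frac\kappa2(1-x)b_\tau&\text{if }B_\tau\in\mathbf L,\ A_\sigma\notin\mathbf L,\\[2pt] 1&\text{if }B_\tau\notin\mathbf L.\end{cases}$$

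Here brackets are indicators, $\sigma$ and $\kappa$ are computed from $\mathbf W'$, and an undefined $A_\sigma$ counts as outside $\mathbf L$. In the first case of $\Psi$, the denominator of (6) has cancelled the last factor of (5).

If $X\notin\Lambda\cup\mathbf W$, then $\Lambda$ contains only $B$-variables. In that case $A_1\in\mathbf W$, so $\kappa=0$ and no factor depends on $x$. Thus the formula always involves only values of $\Lambda\cup\mathbf W$, and depends on $\mathbf W'$ only through $\mathbf L$. In R3 we may therefore discard the members of $\mathbf C$ outside $\Lambda$. From now on $\mathbf C\subseteq\Lambda$.

**Step 3: the shape of a licensed instance.** Write its separation as $\mathbf O\perp\mathbf Q\mid\mathbf E$, where $\mathbf Q$ is $\mathbf C$ or $I_{\mathbf C}$. We use the augmentation criterion (Richardson 2003). Restrict the diagram to the ancestors of $\mathbf O\cup\mathbf Q\cup\mathbf E$, and join two nodes whenever some path between them has only colliders in its interior. The d-separation holds exactly when $\mathbf E$ separates $\mathbf O$ from $\mathbf Q$ in this undirected graph.

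Here the undirected graph has node set $\Lambda\cup\mathbf Q$. Let $K_A$ consist of the treatment-side nodes of $\Lambda$ and their parents in $\Lambda\cup\mathbf Q$. Define $K_B$ likewise for the outcome side. These sets cover the graph, and the bidirected edges make each a clique. Consequently:

- $K_A\cap K_B\subseteq\mathbf E$;
- $\mathbf O$ lies in one of $K_A\setminus\mathbf E$ and $K_B\setminus\mathbf E$, and $\mathbf Q$ lies in the other.

In R2 and R3, it follows that $\mathbf C$ lies wholly on the side whose clique does not contain $\mathbf O$.

The factor $\Phi_A$ involves only variables in $K_A\cup\mathbf W$, and depends on the set $\mathbf W'$ only through its treatment side. The same holds for $\Phi_B$, with $K_B$ and the outcome side. In particular, $\Phi_B$ involves $x$ only when $Y\in\Lambda$, and then $X\in K_B\cup\mathbf W$.

Suppose that $\Psi$ were absent, and fix the values of $\mathbf W$ and $\mathbf E$. The remaining variables of the two cliques would be independent, which gives R1. Intervening on $\mathbf C$ would leave the factor of the clique containing $\mathbf O$ unchanged, which gives R2 and R3.

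**Step 4: the critical round.** Let $k\ge0$ be the largest number such that $A_1,B_1,\dots,A_k,B_k$ all lie in $\Lambda$. It depends only on the instance. If $k\ge1$, then $A_k$ and all earlier covariates lie in $K_A\cap K_B\subseteq\mathbf E$. The value of $\mathbf E$ therefore decides which of the following cases occurs.

*Case 1: $\tau>k$.* By the maximality of $k$, either $B_\tau\notin\mathbf L$ or $\kappa=0$. So $\Psi=1$ on both sides of the equality, and it holds by Step 3.

*Case 2: $\tau<k$.* The value of $\mathbf E$ fixes $\tau$, $b_\tau$ and $a_{\tau+1}$. If $\mathbf W'\setminus\mathbf W$ contains no treatment-side node, then $\sigma=\tau+1$ and $\Psi$ is a constant. Otherwise, we are on the right side of R2 or R3, with $\mathbf C$ on the treatment side and $\mathbf O\subseteq K_B$. Then $\Psi$ can vary only with $x$ and $a_\sigma$. It can be absorbed into $\Phi_A$ and does not affect the conditional law of $\mathbf O$. Again the equality holds.

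*Case 3: $\tau=k$.* Here $\Psi\in[1-\gamma,1+\gamma]$. Reweighting a distribution by such a factor moves it in total variation by
$$\frac{\mathbb E\,|\Psi-\mathbb E\Psi|}{2\,\mathbb E\Psi}\le\frac{\gamma}{2(1-\gamma)}\le\gamma.$$
The two sides coincide without $\Psi$, so they are within $2\gamma$.

Case 3 is impossible if $k\notin J$. If $k\in J$, it has probability $1/|J|$ under $P_{\mathbf w}$, because none of $A_1,\dots,A_k$ lies in $\mathbf W$. Averaging gives the bound on the defect. □

### Proof of the upper bound in Theorem 3

Use the notation of Lemma 2 with $\mathbf H_0=\mathbf N$. With one treatment, Lemma 1 shows that no $Z_j$ is an ancestor of $\mathbf Y$. Let $\mathbf B$ contain those $Z_j$ that are reached from $\mathbf Y$ by a walk in $G-X$ that is open given $\mathbf Z$ and ends with an arrowhead. Let $\mathbf A$ contain the other $Z_j$.

*Claim.* No walk from $I_X\cup I_{\mathbf A}$ to $\mathbf B$ is open given $\mathbf Z$ and ends with an arrowhead.

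Otherwise, extend the walk to $\mathbf Y$ using the definition of $\mathbf B$. The result is open and has a collider at the junction. If it visits $X$, its part after the last visit contradicts Lemma 1. If not, the node following its last intervention node is a collider in $\mathbf A$. The rest of the walk then places that node in $\mathbf B$, a contradiction.

We use the instance given by (c) and the following ones.

(i) $P(\mathbf y\mid x,\mathbf z)=P_{x,\mathbf a}(\mathbf y\mid\mathbf n,\mathbf b)$, by R2. A walk violating the separation either has a last visit to $X$, which is a collider and contradicts Lemma 1, or places a member of $\mathbf A$ in $\mathbf B$.

(ii) $P_{\mathbf a}(\mathbf n,\mathbf b)=P_{x,\mathbf a}(\mathbf n,\mathbf b)$, by R3. A directed path from $X$ to $\mathbf B$ avoiding $\mathbf A$, stopped at its first node in $\mathbf Z$, would contradict the Claim.

(iii) For each maximal run $Z_{i+1},\dots,Z_j$ of members of $\mathbf B$, the R2 instance that replaces conditioning on $\mathbf A\cap\mathbf H_i$ by intervention in $P(z_{i+1},\dots,z_j\mid\mathbf h_i)$. To see that it is licensed, stop a violating walk at its first visit to the run. It ends with an arrowhead, since the run contains no ancestor of $\mathbf H_i$. Its non-colliders are ancestors of $\mathbf H_j$ and lie outside $\mathbf H_j$, so they lie outside $\mathbf Z$. This contradicts the Claim.

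A directed path from $X$ to $Z_1$ contains no other member of $\mathbf Z$, so the Claim gives $Z_1\in\mathbf A$. There are thus at most $\lfloor m/2\rfloor$ runs, and at most $\lfloor m/2\rfloor+3$ instances in all.

In a model respecting the ancestry, interventions on non-ancestors may be inserted or deleted freely. Hence (iii) and the chain rule give
$$P(\mathbf z)=P_{\mathbf a}(\mathbf n,\mathbf b)\prod_{Z_k\in\mathbf A}P(z_k\mid\mathbf h_{k-1}).$$
By (c), (i) and (ii), the right side of (1) equals
$$\sum_{\mathbf z}P_{x,\mathbf a}(\mathbf y,\mathbf n,\mathbf b)\prod_{Z_k\in\mathbf A}P(z_k\mid\mathbf h_{k-1}).$$

Sum out $Z_m,\dots,Z_1$ in this order, and then $\mathbf N$. When $Z_k\in\mathbf B$, it occurs only in the first factor and is marginalized there. When $Z_k\in\mathbf A$, it is not an ancestor of $\mathbf Y\cup\mathbf H_{k-1}$, so it leaves the subscript of the first factor and its own factor sums to one. What remains is $P_x(\mathbf y)$. □

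### Proof of the upper bound in Theorem 4

Let $K_Y$ be the ancestors of $\mathbf Y$ in $G-\mathbf X$, and $K_S$ the ancestors of $S$ in $G$. These sets are disjoint, and no bidirected edge joins them. Otherwise, follow a directed path to $S$ from the common node, or from the end of the edge in $K_S$. If the path avoids $\mathbf X$, it violates (c′). If not, its first node in $\mathbf X$ violates (d′).

Every node outside $\mathbf X$ on a proper causal path lies in $K_Y$, so it is not an ancestor of $S$. With (b′), this shows that $\mathbf Z\cup\{S\}$ satisfies (a) and (b).

Put $\mathbf Z_Y=\mathbf Z\cap K_Y$ and $\mathbf Z_S=\mathbf Z\cap K_S$. By Lemma 1, $\mathbf Z_Y$ contains no descendant of $\mathbf X$, so all its ancestors lie in $K_Y$. Lemma 2 therefore applies to $\mathbf Z\cup\{S\}$ with $\mathbf H_0=\mathbf Z_Y\cup\mathbf Z_S\cup\{S\}$.

Apply (2) and remove the other covariates as in Theorem 1, keeping $S=1$ conditioned on throughout. After at most $|\mathbf Z|+1$ instances, the right side of (7) becomes
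$$\sum_{\mathbf z_Y,\mathbf z_S}P_{\mathbf x}(\mathbf y\mid\mathbf z_Y,\mathbf z_S,S{=}1)\,P(\mathbf z_Y,\mathbf z_S\mid S{=}1).$$

Three more instances reduce this to $P_{\mathbf x}(\mathbf y)$:
$$P_{\mathbf x}(\mathbf y\mid\mathbf z_Y,\mathbf z_S,s)=P_{\mathbf x}(\mathbf y\mid\mathbf z_Y),\qquad P(\mathbf z_Y\mid s)=P(\mathbf z_Y),\qquad P(\mathbf z_Y)=P_{\mathbf x}(\mathbf z_Y).$$
For each of the first two, the ancestors of the variables involved split into a subset of $K_Y$ and a subset of $K_S$ with no edge between them, so the instance is licensed. The third is licensed because $\mathbf Z_Y$ contains no descendant of $\mathbf X$. □
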